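# Sharp Worst Case Rates for Projected Least Squares in Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected least squares (PLS) estimates a quantum state by linear inversion followed by Frobenius projection. Zhao proved that two other estimators attain the nonadaptive single copy minimax rates for random basis ensembles with constant curvature and a bounded fourth projector moment, and left sharp rates for PLS open. We show that these hypotheses do not make PLS minimax, and we determine its loss exactly. Fix $t\ge2$, and allow the curvature and the $t$th projector moment any fixed slack from their Haar values. In dimension $d\ge8$, the worst expected trace norm error of PLS on rank $r$ states from $T$ copies is then of order
$$\min\{1,\ (d/r)^{1/(4(t-1))}\,r\sqrt{d/T}\}.$$
We also find the exact order over classes with polynomial spectral decay. At $t=4$, PLS can need order $d^{7/6}/\varepsilon^2$ copies to learn a pure state to small error $\varepsilon$, while Zhao's estimators need order $d/\varepsilon^2$ with the same measurements. The periodic Clifford ensemble avoids this loss. Under Zhao's block size condition we remove the logarithm from the known PLS bound, and for $T\ge2d$ we show that PLS is minimax over the spectral decay classes in every Schatten norm.

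## I. Introduction

Quantum state tomography estimates a density matrix from measurements of independently prepared copies. One of its simplest methods inverts the measurement channel, as in classical shadows [5], and projects the result onto the set of states. Guţă, Kahn, Kueng, and Tropp [2] showed that this estimator, PLS, learns a rank $r$ state to trace norm error $\varepsilon$ from $O(dr^2\ln d/\varepsilon^2)$ copies with a projective 2-design. They removed the logarithm for the uniform POVM. Cho and Kim [3] obtained the logarithmic bound for two layers of periodic Clifford blocks.

Zhao [1] removed the logarithm for the periodic ensemble by changing the estimator. The operator norm minimum distance (OMD) and measurement weighted PLS (MW-PLS) fits of [1] are minimax over rank and spectral decay classes. Their analysis applies to every ensemble satisfying curvature, conditioning, and fourth moment bounds. Both fits require iterative optimization, and PLS is much faster in the experiments of [1]. Sharp adaptation of PLS for nonglobal designs, in trace or Hilbert–Schmidt loss, is posed as an open problem in [1, Sec. IX].

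The answer is negative for the general class of ensembles in [1] and positive for the periodic ensemble. For general ensembles with $t$ bounded projector moments, the worst case copy overhead of PLS at rank $r$ is exactly of order $(d/r)^{1/(2(t-1))}$. No fixed number of such moments removes it. The ensembles that attain this overhead draw a Haar basis with any prescribed probability below one. For the periodic ensemble, under the block condition of [1], PLS has only a constant overhead.

It is known that linear inversion need not minimize variance away from the maximally mixed state [6], [7], and least squares variants are compared in [8]. To our knowledge, no polynomial gap in tomography risk was known under these curvature and moment conditions. Cho, Oh, and Kim [4] construct approximate designs on which every estimator fails. In our examples the data support the minimax rate, and only the reconstruction is at fault.

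The construction has two parts. A frequent component of the ensemble correlates the matrix entries of interest with a partial trace on a separate subspace, so linear inversion subtracts that partial trace as a control variate. A rare component, made of product vectors, makes the partial trace large. These outcomes are harmless at the maximally mixed state, but a low rank state can make them much more likely. The matching upper bound controls all eigenvalues of the inverse snapshot's second moment.

Section II defines the experiment and Section III states the results. Sections IV and V prove the upper bounds, and Section VI gives the construction. Section VII discusses the scope of the results.

## II. Experiment and Parameter Classes

### A. States, loss, and spectral classes

Let $\mathcal D_d$ be the set of density matrices on $\mathbb C^d$, and let $\mathcal D_{d,r}$ consist of those of rank at most $r$. With eigenvalues in decreasing order, $\alpha>1$, and $L\ge1$, put
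$$\tau_s(\rho)=\sum_{j>s}\lambda_j(\rho),\qquad \mathcal C_{\alpha,d}(L)=\{\rho\in\mathcal D_d:\tau_s(\rho)\le Ls^{1-\alpha}\text{ for }1\le s\le d\}.$$
We write $\|\cdot\|_p$ for the Schatten norms, with subscripts tr, F, and op for $p=1,2,\infty$. The inner product is $\langle A,A'\rangle=\operatorname{tr}(A^*A')$. For decreasing singular values $\sigma_j(A)$, we also use the norm
$$\|A\|_{(s)}=\Big(\sum_{j\le s}\sigma_j(A)^2\Big)^{1/2},$$
and set $\|A\|_{(0)}=0$. The trace loss between two states is at most $2$.

### B. Observation law and ensemble classes

An ensemble $\mathcal E$ is a probability law on orthonormal bases of $\mathbb C^d$. Each of $T$ copies is measured in a fresh independent basis, and the projector $B=|\psi\rangle\langle\psi|$ onto the outcome is recorded. The reference law $\nu$ selects a uniform vector of a random basis. Under $\rho$, the observed law has density $d\operatorname{tr}(\rho B)$ with respect to $\nu$. The measurement channel
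$$\mathcal M(A)=d\,\mathbb E_\nu[\operatorname{tr}(AB)B] \tag{1}$$
is self-adjoint on complex matrices, fixes $I$, and satisfies $\mathbb E_\rho B=\mathcal M(\rho)$.

For real $t\ge2$, $K\ge1$, and $0<a\le1$, let $\mathfrak E_d(t,K,a)$ be the class of ensembles with
$$\sup_{\|u\|=1}\mathbb E_\nu\big(d|\langle u|\psi\rangle|^2\big)^t\le K,\qquad (d+1)\langle A,\mathcal M(A)\rangle\ge a\|A\|_{\rm F}^2 \tag{2}$$
for all traceless Hermitian $A$. The second inequality is the curvature condition of [1]. The Haar ensemble satisfies (2) with $K=\Gamma(t+1)$ and $a=1$. Curvature gives
$$\|\mathcal M^{-1}\|_{\rm F\to F}\le(d+1)/a\le\Lambda:=2d/a. \tag{3}$$

The conditioning hypothesis of [1, Prop. 6] follows from (2), in the form $aI\preceq(d+1)\mathbb E_\rho B\preceq2KI$. Indeed, for unit vectors $u,v$,
$$\langle v|\mathcal M(uu^*)|v\rangle=d\,\mathbb E_\nu|\langle u|\psi\rangle|^2|\langle v|\psi\rangle|^2=\langle uv^*,\mathcal M(uv^*)\rangle.$$
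The middle expression is at most $K/d$, and the last is at least $a/(d+1)$. Thus $\mathfrak E_d(4,K,a)$ is the class treated in [1, Sec. IV], up to the values of the constants.

### C. The periodic measurement ensemble

Let $d=2^n$, let $k$ be an even divisor of $n$, and put $m=n/k$. Divide a ring of $n$ qubits into $m$ consecutive blocks of size $k$. The second layer $U_2$ applies independent uniform Clifford gates to these blocks. The first layer $U_1$ does the same, independently, on the blocks shifted by $k/2$. The outcome projectors are $B_{U,b}=U^*|b\rangle\langle b|U$, where $U=U_2U_1$. The block condition of [1] is
$$92n\le(\ln2)\,k2^{k/2}. \tag{4}$$

## III. Estimators and Main Results

### A. The three estimators

Let $\overline B_T$ be the average of the recorded projectors, and put
$$X=\mathcal M^{-1}(B),\qquad A_T=\mathcal M^{-1}(\overline B_T),\qquad \widehat\rho_{\rm PLS}=\arg\min_{\sigma\in\mathcal D_d}\|\sigma-A_T\|_{\rm F}.$$
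Then $\mathbb E_\rho X=\rho$ and $\|X\|_{\rm F}\le\Lambda$. Throughout,
$$N=A_T-\rho,\qquad \Delta=\widehat\rho_{\rm PLS}-\rho.$$

OMD minimizes $\|\overline B_T-\mathcal M(\sigma)\|_{\rm op}$ over states, and MW-PLS minimizes $\langle\sigma-A_T,\mathcal M(\sigma-A_T)\rangle$. For $t\ge4$, both satisfy
$$\mathbb E_\rho\|\widehat\rho-\rho\|_{\rm tr}\le4\tau_s(\rho)+C_{K,a}\,s\sqrt{d/T}\qquad(1\le s\le d) \tag{5}$$
on every ensemble in $\mathfrak E_d(t,K,a)$ [1, Props. 2 and 6, Sec. IV-C]. This gives the minimax trace norm rates over $\mathcal D_{d,r}$ and $\mathcal C_{\alpha,d}(L)$. Here and below, minimax refers to all randomized nonadaptive single copy designs.

### B. A statewise oracle inequality and a matching ensemble

Define
$$\gamma=\frac1{4(t-1)}\in(0,\tfrac14],\qquad \eta_s=\Big(\frac ds\Big)^{\gamma}\sqrt{\frac dT}. \tag{6}$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(t,K,a)$.

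**Theorem 1 (PLS oracle inequality).** *For every ensemble in $\mathfrak E_d(t,K,a)$, every state $\rho$, and all $T\ge1$ and $1\le s\le d$,*
$$\mathbb E_\rho\|\Delta\|_{\rm tr}\le4\tau_s(\rho)+Cs\eta_s. \tag{7}$$

*Proof.* For $T\ge d$, combine Lemma 5 and Proposition 7 in Section IV. For $T<d$ we have $s\eta_s\ge1$, and the loss is at most $2$. ∎

**Theorem 2 (A hard ensemble for PLS).** *Let $t\ge2$, $K>\Gamma(t+1)$, and $0<a<1$. For every integer $1\le s\le d/8$, there is an ensemble in $\mathfrak E_d(t,K,a)$ that draws a Haar basis with probability at least $a$ and has the following properties.*

1. *There are an $s$ dimensional subspace $H$ and a unit vector $e\perp H$ such that the states $\rho_\beta=(1-\beta)ee^*+\beta\Pi_H/s$ satisfy*
$$\mathbb E_{\rho_\beta}\|\Delta\|_{\rm tr}\ge c\min\{\beta,s\eta_s\}\qquad(0<\beta\le\tfrac12,\ T\ge d). \tag{8}$$
2. *If $s=1$, some pure state satisfies $\mathbb E_\rho\|\Delta\|_{\rm tr}\ge c\min\{1,\eta_1\}$ for all $T\ge d$.*

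The proof is in Section VI. For a pure state, (13) below gives $\|\Delta\|_{\rm tr}\le2\|\Delta\|_{\rm F}$, so the second conclusion also holds in Hilbert–Schmidt loss.

### C. Exact worst case rates

For a class of states $\mathcal C$, define
$$\mathfrak W_T(\mathcal C)=\sup_{\mathcal E\in\mathfrak E_d(t,K,a)}\ \sup_{\rho\in\mathcal C}\ \mathbb E_\rho\|\Delta\|_{\rm tr},$$
and put
$$\mathsf r_\gamma=\min\Big\{1,\ L^{\frac{1-\gamma}{\alpha-\gamma}}\Big(\frac{d^{1+2\gamma}}T\Big)^{\frac{\alpha-1}{2(\alpha-\gamma)}},\ \sqrt{\frac{d^3}T}\Big\}. \tag{9}$$
Setting $\gamma=0$ gives the minimax rate $\mathsf r_0$ of [1, Thm. 3].

**Theorem 3 (Worst case risk of PLS).** *Let $t\ge2$, $K>\Gamma(t+1)$, $0<a<1$, and $d\ge8$. For all $T\ge1$, $1\le r\le d$, $\alpha>1$, and $L\ge1$,*
$$\mathfrak W_T(\mathcal D_{d,r})\asymp\min\{1,r\eta_r\},\qquad \mathfrak W_T(\mathcal C_{\alpha,d}(L))\asymp\mathsf r_\gamma. \tag{10}$$
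*The implied constants depend only on $(t,K,a)$. For each rank class, one ensemble attains the lower bound for all $T$.*

*Proof.* Note that $s\eta_s=\eta_1s^{1-\gamma}$. This equals $Ls^{1-\alpha}$ at $s_0=(L/\eta_1)^{1/(\alpha-\gamma)}$, and
$$\mathsf r_\gamma=\min\{1,\ \eta_1\min(s_0,d)^{1-\gamma}\}.$$
If $s_0<1$, then $\eta_1>1$ and $\mathsf r_\gamma=1$.

The upper bounds follow from the loss cap and (7), with $s=r$ or $s=\min\{d,\lceil s_0\rceil\}$.

For the lower bounds, observe that every class contains all pure states. When $T<d$, any estimator has worst case risk at least $1/128$ on pure states [1, App. B, proof of Cor. 4]. Suppose therefore that $T\ge d$. The second part of Theorem 2 treats $r=1$ and $s_0<1$. For $r\ge2$, use (8) with $\beta=1/2$ and $s=\min\{r-1,\lfloor d/8\rfloor\}\ge r/16$.

For $s_0\ge1$, take $s=\lfloor\min(s_0,d/8)\rfloor$ and $\beta=\min\{1/2,Ls^{1-\alpha}\}$. Then $\tau_j(\rho_\beta)\le\beta$ for $j\le s$, and later tails vanish, so $\rho_\beta\in\mathcal C_{\alpha,d}(L)$. Moreover, $Ls^{1-\alpha}\ge s\eta_s$ and $s\ge\min(s_0,d)/16$. Thus (8) is at least $c\,\mathsf r_\gamma$. ∎

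### D. The periodic ensemble

**Theorem 4 (PLS is minimax for periodic measurements).** *For the periodic ensemble under (4), there is a universal $C$ such that, for $T\ge2d$, every state $\rho$, and $1\le s\le d$,*
$$\mathbb E_\rho\|N\|_{\rm op}\le C\sqrt{d/T},\qquad \mathbb E_\rho\|\Delta\|_{\rm tr}\le4\tau_s(\rho)+Cs\sqrt{d/T}. \tag{11}$$
*Under the same conditions, for $1\le p\le\infty$,*
$$\sup_{\rho\in\mathcal C_{\alpha,d}(L)}\mathbb E_\rho\|\Delta\|_p\le C\,\mathsf r_0^{1/p}(d/T)^{(1-1/p)/2}. \tag{12}$$
*No randomized nonadaptive single copy design and estimator improves on (12) by more than a factor depending only on $\alpha$.*

The proof is in Section V. Table I compares the rank class bounds.

**Table I.** Expected trace loss at rank $r$, up to constants and the loss cap.

| Measurements | OMD and MW-PLS [1] | Earlier PLS bound [1], [3] | PLS, exact order |
|---|---|---|---|
| Periodic, under (4) | $r\sqrt{d/T}$ | $\min\{r\sqrt{\ln d},d\}\sqrt{d/T}$ | $r\sqrt{d/T}$ |
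| Worst case in $\mathfrak E_d(4,K,a)$, $K>24$, $a<1$ | $r\sqrt{d/T}$ | not treated | $(d/r)^{1/12}\,r\sqrt{d/T}$ |

## IV. Statistical Upper Bound for PLS

An operator norm bound on $N$ would charge the factor $d^\gamma$ at every rank. We use $\|N\|_{(s)}$ to obtain $(d/s)^\gamma$.

### A. Deterministic conversion

Positivity gives, for any two states with difference $\Delta$, one of which is $\rho$,
$$\|\Delta\|_{\rm tr}\le2\tau_s(\rho)+2\sqrt s\,\|\Delta\|_{\rm F}; \tag{13}$$
see [1, proof of Lemma 5].

**Lemma 5.** *For $1\le s\le d$, we have $\|\Delta\|_{\rm tr}\le4\tau_s(\rho)+20\sqrt s\,\|N\|_{(s)}$.*

*Proof.* Optimality of the projection gives $\|\Delta\|_{\rm F}^2\le\langle N,\Delta\rangle$. Separating the $s$ largest singular values of $N$ from the others yields
$$\|\Delta\|_{\rm F}^2\le\|N\|_{(s)}\big(\|\Delta\|_{\rm F}+\|\Delta\|_{\rm tr}/\sqrt s\big).$$
If $\|\Delta\|_{\rm tr}>4\tau_s(\rho)$, then (13) gives $\|\Delta\|_{\rm tr}\le4\sqrt s\|\Delta\|_{\rm F}$. In that case $\|\Delta\|_{\rm F}\le5\|N\|_{(s)}$, and the claim follows. ∎

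### B. The second moment of the inverse snapshot

**Lemma 6.** *Under (2), every state $\rho$ and every orthogonal projector $\Pi$ of rank $j\ge1$ satisfy*
$$\mathbb E_\rho\|X\Pi\|_{\rm F}^2\le C_0\,jd\,(d/j)^{2\gamma},\qquad C_0=8K/a^2. \tag{14}$$

*Proof.* We use Tr and $\|\cdot\|_{\rm HS}$ for operators on matrix space. The map $\mathcal P(A)=A\Pi$ is an orthogonal projection of rank $jd$. With $\mathcal G=\mathcal M^{-1}\mathcal P\mathcal M^{-1}$, we have $\|X\Pi\|_{\rm F}^2=\langle B,\mathcal GB\rangle$. By (1) and (3),
$$\mathbb E_\nu\langle B,\mathcal GB\rangle=\operatorname{Tr}(\mathcal P\mathcal M^{-1})/d\le\Lambda j,\qquad \|\mathcal G\|_{\rm HS}\le\Lambda^2\sqrt{jd}.$$

Let $\ell=d\operatorname{tr}(\rho B)$ be the Born density. Convexity gives $\mathbb E_\nu\ell^t\le K$. For $M>0$, define
$$\mathcal W(A)=\mathbb E_\nu\big[\ell\,\mathbf 1\{\ell>M\}\langle B,A\rangle B\big].$$
Let $(B',\ell')$ be an independent copy of $(B,\ell)$ under $\nu$, and put $V=d\operatorname{tr}(BB')$. Since $\ell\,\mathbf 1\{\ell>M\}\le M^{2-t}\ell^{t-1}$,
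$$d^2\|\mathcal W\|_{\rm HS}^2\le M^{4-2t}\,\mathbb E[(\ell\ell')^{t-1}V^2]\le M^{4-2t}\,\mathbb E[\ell^t\ell'^{\,t-2}V^2]\le M^{4-2t}K^2.$$
The second inequality uses $2\ell\ell'\le\ell^2+\ell'^2$ and symmetry. For the third, condition on $B$. Both $\ell'$ and $V$ then have $t$th moment at most $K$, so Hölder's inequality gives $\mathbb E[\ell'^{\,t-2}V^2\mid B]\le K$.

Splitting the Born density at $M$ now gives
$$\mathbb E_\rho\|X\Pi\|_{\rm F}^2\le M\Lambda j+\|\mathcal G\|_{\rm HS}\|\mathcal W\|_{\rm HS}\le\frac{4K}{a^2}\,jd\,\Big(M+\sqrt{d/j}\,M^{2-t}\Big).$$
The two terms in parentheses agree at $M=(d/j)^{2\gamma}$. ∎

### C. Concentration without a logarithm

We use the matrix Rosenthal inequality [9], [10, Cor. 7.4]. For independent centered Hermitian matrices $Z_i$ and $p\ge8$, it gives
$$\mathbb E\Big\|\sum_iZ_i\Big\|_p\le C_p\Big\|\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}\Big\|_p+C_p\Big(\sum_i\mathbb E\|Z_i\|_p^p\Big)^{1/p}, \tag{15}$$
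where $C_p$ depends only on $p$.

**Proposition 7.** *Under (2), for $T\ge d$ and $1\le s\le d$, we have $\mathbb E_\rho\|N\|_{(s)}\le C\sqrt s\,\eta_s$.*

*Proof.* Let $\Sigma=\mathbb E_\rho X^2$. By (14), its decreasing eigenvalues satisfy $\mu_j\le C_0d(d/j)^{2\gamma}$. Let $\Pi$ project onto $s$ leading eigenvectors, and write
$$N=\Pi N+\Pi^\perp N\Pi+N',\qquad N'=\Pi^\perp N\Pi^\perp.$$
By independence and (14), each of the first two terms has expected squared Frobenius norm at most $C_0s\eta_s^2$.

The matrix $N'$ averages $T$ independent copies of $Z=\Pi^\perp(X-\rho)\Pi^\perp$. These satisfy $\mathbb EZ^2\preceq\Pi^\perp\Sigma\Pi^\perp$ and $\|Z\|_{\rm F}\le2\Lambda$. Take $p=2/\gamma\ge8$. Then
$$\sum_{j>s}\mu_j^{p/2}\le(C_0d)^{p/2}\sum_{j>s}(d/j)^2\le(C_0d)^{p/2}\,s\,(d/s)^2.$$
Thus (15) gives $\mathbb E\|N'\|_p\le C(s^{1/p}\eta_s+dT^{1/p-1})$. For $T\ge d$, the last term satisfies
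$$dT^{1/p-1}=\sqrt{d/T}\,\sqrt{d/T^{1-\gamma}}\le d^{\gamma/2}\sqrt{d/T}\le s^{1/p}\eta_s.$$
Finally, $\|N'\|_{(s)}\le s^{1/2-1/p}\|N'\|_p$. ∎

## V. Periodic Circuit Estimates

Constants in this section are universal. Put $q=2^{k/2}$ and $Q=q^2$, so that $d=Q^m$. Condition (4) gives $q\ge256$ and $m\le q/128$. In particular, $(Q+1)^m\le2d$ and $\ln(2d)\le Q$.

We use two facts from [1]. First, $\mathcal M(P)=\lambda_PP$ for each Pauli matrix $P$. The eigenvalue satisfies $\lambda_P\ge(Q+1)^{-m}$ and depends only on the set of first layer blocks on which $P$ is nontrivial [1, App. E]. Call these blocks active. Second, for $T\ge2d$,
$$d\,\mathbb E_\rho\|\overline B_T-\mathbb E_\rho B\|_{\rm op}\le C\sqrt{d/T},\qquad d\,\|\mathbb E_\rho B\|_{\rm op}\le4; \tag{16}$$
see [1, Props. 6 and 10, App. D].

If $m=1$, then $X=(d+1)B-I$, and (16) already bounds $N$. In the next subsection we assume $m\ge2$.

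### A. Expansion in the measured basis

For $z\in\mathbb F_2^n$, let $g(z)=1/\lambda_P$ with $P=U_2^*\mathsf Z^zU_2$, where $\mathsf Z^z$ is the corresponding diagonal Pauli matrix. Then $0<g\le2d$, and $g$ depends only on $U_2$. Conjugation by $U_1$ preserves the active blocks. Expanding $|b\rangle\langle b|$ in diagonal Pauli matrices therefore gives
$$X=\hat g(0)B_{U,b}+R,\qquad R=\sum_{y\ne0}\hat g(y)B_{U,b+y}, \tag{17}$$
where $\hat g(y)=d^{-1}\sum_z(-1)^{y\cdot z}g(z)$.

**Lemma 8.** *Under (4), $\|R\|_{\rm op}\le8d/Q$ and $\|\mathbb E_\rho R^2\|_{\rm op}\le d/Q$.*

*Proof.* The vector $\phi=U_2^*|b\rangle$ is a product of stabilizer states on the second layer blocks. Let $\pi_j\le1$ be the purity of either half of the $j$th factor. It does not depend on $b$. The $\pi_j$ are independent, and the 2-design property of the Clifford group gives $\mathbb E\pi_j=2q/(Q+1)\le2/q$.

Of the $Q$ stabilizers of the $j$th factor, exactly $q\pi_j$ are trivial on a specified half. For uniform $z$, the first layer block between factors $j$ and $j+1$ is therefore inactive with probability $\pi_j\pi_{j+1}/Q\le1/Q$.

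For $y\ne0$, choose a second layer block on which $y$ is nonzero, and obtain $z'$ by resampling $z$ on that block. Then
$$\hat g(y)=\mathbb E\big[(-1)^{y\cdot z}(g(z)-g(z'))\big].$$
The difference vanishes if both first layer blocks meeting the resampled block are active for both $z$ and $z'$. Hence $|\hat g(y)|\le2d\cdot4/Q$, which is the first claim. Also, $g$ is constant on the event that all blocks are active, so Parseval's identity gives
$$\sum_{y\ne0}\hat g(y)^2=\operatorname{Var}g(z)\le\frac{4d^2}Q\sum_j\pi_j. \tag{18}$$

Next fix $U_2$, $b$, and a unit vector $v$. The two copy twirl on each first layer block gives
$$\mathbb E_{U_1}|\langle v|U_1^*|\phi\rangle|^4=(Q^2-1)^{-m}\sum_{J,J'}(-1/Q)^{|J\triangle J'|}\operatorname{tr}(\phi_J^2)\operatorname{tr}(v_{J'}^2).$$
Here $J,J'$ range over sets of first layer blocks, and subscripts denote reduced states. Bound $\operatorname{tr}(v_{J'}^2)$ by one and sum absolute values over $J'$, which gives $(1+1/Q)^m$. The purity $\operatorname{tr}(\phi_J^2)$ is the product of the $\pi_j$ over the factors cut by $J$. These factors determine $J$ up to complementation. Consequently,
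$$\mathbb E_{U_1}\big(d\langle v|B_{U,b}|v\rangle\big)^2\le2(1-1/Q)^{-m}\prod_j(1+\pi_j)\le3\prod_j(1+\pi_j). \tag{19}$$
By convexity, (19) also holds with $d\operatorname{tr}(\rho B_{U,b})$ inside the square.

The projectors in (17) are orthogonal, so $R^2=\sum_{y\ne0}\hat g(y)^2B_{U,b+y}$. Insert the Born density and apply Cauchy–Schwarz over $U_1$. By (18) and (19),
$$\langle v|\mathbb E_\rho R^2|v\rangle\le\frac{12d}Q\,\mathbb E\Big[\sum_j\pi_j\prod_i(1+\pi_i)\Big]\le\frac{12d}Q\cdot\frac{4m}q\,e^{2m/q}\le\frac dQ.\qquad∎$$

### B. Proof of Theorem 4

*Operator norm.* For independent centered Hermitian summands of norm at most $b_0$, matrix Bernstein bounds the expected norm of their sum by $\sqrt{2v_0\ln(2d)}+b_0\ln(2d)/3$. Here $v_0$ is the norm of the sum of their second moments [11, Thm. 6.1.1]. For the centered copies of $R$, Lemma 8 gives $v_0\le Td/Q$ and $b_0\le16d/Q$. Since $\ln(2d)\le Q$, their average has expected norm at most $C\sqrt{d/T}$.

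For the first term of (17), use symmetrization and the contraction principle with $0\le\hat g(0)\le2d$. With independent signs $\epsilon_i$, its centered average has expected norm at most
$$4d\,\mathbb E\Big\|\frac1T\sum_i\epsilon_iB_i\Big\|_{\rm op}\le8d\,\mathbb E\|\overline B_T-\mathbb E_\rho B\|_{\rm op}+\frac{4d\,\|\mathbb E_\rho B\|_{\rm op}}{\sqrt T}.$$
Now (16) proves the first bound in (11). The second follows from Lemma 5 and $\|N\|_{(s)}\le\sqrt s\|N\|_{\rm op}$.

*Schatten norms.* The optimization in Theorem 3, with $\gamma=0$, bounds the trace risk by $C\mathsf r_0$. Projection gives $\|\Delta\|_{\rm op}\le2\|N\|_{\rm op}$ [1, App. C]. As in [12], interpolate using $\|\Delta\|_p\le\|\Delta\|_{\rm tr}^{1/p}\|\Delta\|_{\rm op}^{1-1/p}$. Hölder's inequality then gives (12).

*Optimality.* Put $\eta=\sqrt{d/T}$ and
$$s_*=\mathsf r_0/\eta=\min\{1/\eta,(L/\eta)^{1/\alpha},d\}\ge1.$$
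The integer $s=\lceil s_*/4\rceil$ satisfies $s\le s_*$ and $s\le(d-2)/3$. For this $s$, [1, Sec. VI] constructs a finite family in $\mathcal C_{\alpha,d}(L)$, conjugated by a common Haar unitary. Pairwise differences have rank at most $2s$ and trace norm at least $c_\alpha s\eta$. Every randomized nonadaptive single copy procedure misidentifies a uniform member with probability at least $11/16$, even if the unitary is revealed afterwards.

The Schatten separation of this family is at least $c_\alpha s^{1/p}\eta/2$. Nearest neighbor decoding therefore bounds the risk below by a universal multiple of $c_\alpha s_*^{1/p}\eta$, which matches (12). ∎

## VI. Lower Bound for PLS

### A. From variance to trace loss

Projection can remove a large part of the inversion error. We first show that it cannot remove the noise between an eigenspace of $\rho$ and its kernel. The argument uses a commutator identity, as in eigenspace perturbation theory [13].

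**Proposition 9.** *Assume (2). Let $H,F$ be subspaces with $\dim H=s$, $\rho\Pi_H=\lambda\Pi_H$ for some $\lambda>0$, and $\rho\Pi_F=0$. Suppose that, for some $v>0$,*
$$V:=\mathbb E_\rho\|\Pi_FX\Pi_H\|_{\rm F}^2\ge v\,sd\,(d/s)^{2\gamma}. \tag{20}$$
*Then $\mathbb E_\rho\|\Delta\|_{\rm tr}\ge c\min\{s\lambda,s\eta_s\}$ for all $T\ge d$, where $c$ depends only on $(t,K,a,v)$.*

*Proof.* Put $Z=\Pi_FN\Pi_H$. Frobenius projection onto $\mathcal D_d$ changes only eigenvalues [2], so $\rho+\Delta$ commutes with $\rho+N$. Compressing this identity gives
$$Z=\Pi_F\Delta\Pi_H+\lambda^{-1}\Pi_F(\Delta N-N\Delta)\Pi_H.$$
For an integer $j\ge0$, split $N$ into a matrix of rank at most $j$ and a matrix of norm $\sigma_{j+1}(N)$. The first part contributes rank at most $2j$ to $Z$. The best low rank approximation property of singular values gives
$$\sum_{i>2j}\sigma_i(Z)\le\big(1+2\sigma_{j+1}(N)/\lambda\big)\|\Delta\|_{\rm tr}. \tag{21}$$
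Since $\sigma_i(Z)\le\sigma_i(N)$, we also have
$$\|Z\|_{\rm F}^2-\|N\|_{(2j)}^2\le\sigma_{j+1}(N)\sum_{i>2j}\sigma_i(Z). \tag{22}$$

The matrix $Z$ averages $T$ independent centered terms, each of Frobenius norm at most $\Lambda$. Hence
$$\mathbb E\|Z\|_{\rm F}^2=V/T,\qquad \mathbb E\|Z\|_{\rm F}^4\le3V^2/T^2+\Lambda^2V/T^3.$$
Because $TV\ge vd^2$, the Paley–Zygmund inequality gives $\|Z\|_{\rm F}^2\ge vs\eta_s^2/2$ with probability at least a constant $c_1>0$.

Take $j=\lfloor\epsilon s\rfloor$ with $0<\epsilon\le1/2$. Proposition 7 and $\gamma\le1/4$ give
$$\mathbb E\|N\|_{(2j)}\le C(2\epsilon)^{1/4}\sqrt s\,\eta_s,\qquad \mathbb E\sigma_{j+1}(N)\le C\eta_{j+1}\le C\epsilon^{-1/4}\eta_s.$$
Choose a small constant $\epsilon$ and then a large constant $C_1$. By Markov's inequality, each of the events
$$\|N\|_{(2j)}^2>vs\eta_s^2/4,\qquad \sigma_{j+1}(N)>C_1\eta_s$$
has probability at most $c_1/4$. With probability at least $c_1/2$, (21) and (22) therefore yield
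$$\|\Delta\|_{\rm tr}\ge\frac{vs\eta_s}{4C_1}\cdot\frac{\lambda}{\lambda+2C_1\eta_s}.$$
Taking expectations proves the claim. ∎

### B. The hard ensemble

Fix $1\le s\le d/8$ and $0<\delta\le1/24$. Put
$$n_1=\big\lfloor\sqrt{d/(8s)}\big\rfloor,\qquad n_2=\big\lceil n_1^{(t-2)/(t-1)}\big\rceil\le n_1,\qquad d_0=4sn_1^2.$$
Rounding changes each of $n_1,n_2$ by at most a factor two, so
$$\frac d8\le d_0\le\frac d2,\qquad \frac1{12}\Big(\frac ds\Big)^{2\gamma}\le\frac{n_1}{n_2}\le n_1^{1/(t-1)}. \tag{23}$$

*Coordinates.* Label $d_0$ of the coordinates of $\mathbb C^d$ by the group $G=\mathbb Z_2^2\times\mathbb Z_{sn_1}\times\mathbb Z_{n_1}$. For
$$0\le i<s,\qquad0\le j<sn_1,\qquad0\le l<n_1,\qquad0\le\kappa<n_2,$$
define the labels
$$\begin{aligned}h_i&=(0,0,i,0),& e_{j\kappa}&=(1,0,j+s\kappa,\kappa),\\ f_{jl}&=(1,1,j,-l),& e'_{il\kappa}&=(0,1,i+s\kappa,l+\kappa).\end{aligned}$$
They are all distinct. The first two entries identify the family. For $e$, the last entry determines $\kappa$ and then the third determines $j$. For $e'$, the third determines $(i,\kappa)$ and then the last determines $l$.

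Let $H$ be the span of the $|h_i\rangle$, and $F$ the span of the $|f_{jl}\rangle$. Let $E$ be the span of all $|e_{j\kappa}\rangle$ and $|e'_{il\kappa}\rangle$. Identify
$$E=\mathbb C^{2sn_1}\otimes\mathbb C^{n_2},$$
with the first factor indexed by the symbols $j$ and $(i,l)$, and the second by $\kappa$.

*The coupling basis.* Take independent uniform phases $x_i,y_j,z_l,w_\kappa$ and independent uniform signs $\theta_\kappa$. Put $\Theta=n_2^{-1/2}\sum_\kappa\theta_\kappa$, and let $\omega$ be its sign, with $\omega=1$ at zero. Define $\xi\in\mathbb C^G$ by
$$\begin{aligned}\xi(h_i)&=x_i,&\xi(e_{j\kappa})&=y_jw_\kappa,\\ \xi(f_{jl})&=\omega y_j\bar z_l,&\xi(e'_{il\kappa})&=\theta_\kappa x_iz_lw_\kappa,\end{aligned} \tag{24}$$
and give its remaining coordinates fresh independent uniform phases.

As $\chi$ ranges over the characters of $G$, the pointwise products $\chi\xi/\sqrt{d_0}$ form an orthonormal basis of $\mathbb C^G$. Each has the law of $\xi/\sqrt{d_0}$. Indeed, multiplication by $\chi$ rotates the fresh phases and multiplies $x_i,y_j,z_l,w_\kappa$, respectively, by
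$$\chi(0,0,i,0),\quad\chi(1,0,j,0),\quad\chi(0,1,0,l),\quad\chi(0,0,s\kappa,\kappa).$$
Complete this basis by a Haar basis of the orthogonal complement.

*The product basis.* On each tensor factor of $E$, apply a diagonal matrix of independent uniform phases to the Fourier basis. Take the tensor product of these two independent bases, and complete it by a Haar basis of $E^\perp$. We call an outcome of this basis *rare* if it lies in $E$.

*The mixture.* Draw the coupling basis with probability $\delta$ and the product basis with probability $\delta/n_1$. With the remaining probability $p_0\ge1-2\delta$, draw a Haar basis of $\mathbb C^d$.

### C. Moments and curvature

**Lemma 10.** *The mixture belongs to $\mathfrak E_d(t,\Gamma(t+1)+C_t\delta,1-2\delta)$, where $C_t$ depends only on $t$.*

*Proof.* Each component contributes a positive semidefinite operator to $\mathcal M$. The Haar component alone thus gives curvature $p_0$. Its contribution to the moment is at most $\Gamma(t+1)$.

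Suppose that $\zeta$ is a tensor product of at most three independent vectors of independent uniform phases. Khintchine's and Minkowski's inequalities, applied one factor at a time, give
$$\big(\mathbb E|\langle u|\zeta\rangle|^{2t}\big)^{1/(2t)}\le(2t)^{3/2}\|u\|.$$
Given the signs, $\xi$ is a direct sum of five vectors of this form. By the triangle inequality it satisfies the same bound with an extra factor five.

The coupling and product bases each consist of two pieces. A piece spanning a subspace of dimension $D$ therefore has $D$ vectors satisfying $\mathbb E|\langle u|\psi\rangle|^{2t}\le C_tD^{-t}$ for unit $u$. If its basis has probability $p'$, its contribution to the moment in (2) is at most $C_tp'(d/D)^{t-1}$.

Three of the four pieces have $D\ge d/8$ and $p'\le\delta$. For the rare outcomes, $p'=\delta/n_1$ and $D=2sn_1n_2$. By (23),
$$p'(d/D)^{t-1}\le\frac\delta{n_1}\Big(\frac{16n_1}{n_2}\Big)^{t-1}\le16^{t-1}\delta.\qquad∎$$

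### D. The inverse channel on rare outcomes

**Lemma 11.** *For every rare outcome $B$ and all $i,j,l$,*
$$\big|\langle f_{jl}|\mathcal M^{-1}(B)|h_i\rangle\big|\ge\delta n_1/\sqrt{n_2}. \tag{25}$$

*Proof.* Fix $i,j,l$, and consider the orthonormal traceless matrices
$$P=|f_{jl}\rangle\langle h_i|,\qquad P'=n_2^{-1/2}\sum_\kappa|e_{j\kappa}\rangle\langle e'_{il\kappa}|.$$
We show that the channel of each component preserves their span. The Haar channel multiplies both by $1/(d+1)$.

The coupling channel acts on matrices supported in $\mathbb C^G$ by $\mathcal M_1(A)=d_0^{-1}\mathbb E[\langle\xi|A|\xi\rangle\,\xi\xi^*]$. Put $\zeta=y_j\bar z_l\bar x_i$. From (24),
$$\langle\xi|P|\xi\rangle=\omega\bar\zeta,\qquad \langle\xi|P'|\xi\rangle=\Theta\bar\zeta.$$
Each entry of $\xi\xi^*$ is a sign times a monomial in the phases. For the monomial to equal $\zeta$, its row must contain $y_j$ and its column must contain $x_i$. The $w$ factors must cancel, and the $z$ index must be $l$. Only the entries $(f_{jl},h_i)$ and $(e_{j\kappa},e'_{il\kappa})$ qualify. Therefore
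$$\mathbb E[\bar\zeta\,\xi\xi^*\mid\theta]=\omega P+\sum_\kappa\theta_\kappa|e_{j\kappa}\rangle\langle e'_{il\kappa}|.$$
Let $\varrho=\mathbb E|\Theta|$. Since $\mathbb E\Theta^2=1$ and $\mathbb E\Theta^4\le3$, Hölder's inequality gives $\varrho\ge1/\sqrt3$. Exchangeability gives $\mathbb E\omega\theta_\kappa=\varrho/\sqrt{n_2}$, and $\mathbb E\Theta\theta_\kappa=1/\sqrt{n_2}$. Hence
$$\mathcal M_1(P)=(P+\varrho P')/d_0,\qquad \mathcal M_1(P')=(\varrho P+P')/d_0.$$

Now consider the product channel $\mathcal M_2$. The matrix $P$ is supported on $E^\perp$, while $P'=n_2^{-1/2}|j\rangle\langle i,l|\otimes I$ is supported on $E$. A rare vector $\psi=\phi\otimes\phi'$ satisfies
$$\langle\psi|P|\psi\rangle=0,\qquad \langle\psi|P'|\psi\rangle=\frac{\bar\phi_j\phi_{i,l}}{\sqrt{n_2}},\qquad |\phi_j\phi_{i,l}|=\frac1{2sn_1}. \tag{26}$$
Averaging the phases and summing over the $2sn_1n_2$ rare vectors gives
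$$\mathcal M_2(P')=\frac{P'}{2sn_1}.$$
The Haar basis of $E^\perp$ gives $\mathcal M_2(P)=P/(d-\dim E+1)$.

In the basis $(P,P')$, the operator $d\mathcal M$ is thus a real positive definite matrix $S$ with
$$\begin{aligned}S_{11}&=\frac{p_0d}{d+1}+\frac{\delta d}{d_0}+\frac{\delta d}{n_1(d-\dim E+1)},\\ S_{22}&=\frac{p_0d}{d+1}+\frac{3\delta d}{d_0},\qquad S_{12}=S_{21}=\frac{\delta\varrho d}{d_0}.\end{aligned}$$
By (23), $\dim E\le d/4$, and $\delta\le1/24$, we have $S_{11},S_{22}\le2$ and $S_{12}\ge\delta$. In particular, $0<\det S\le4$, and
$$\mathcal M^{-1}(P)=\frac d{\det S}(S_{22}P-S_{12}P').$$
Self-adjointness and (26) now give
$$|\langle P,\mathcal M^{-1}(B)\rangle|\ge\frac{d\delta}4\cdot\frac1{2sn_1\sqrt{n_2}}.$$
Since $d\ge8sn_1^2$, this proves (25). ∎

### E. Proof of Theorem 2

With $C_t$ from Lemma 10, choose
$$\delta=\min\Big\{\frac1{24},\ \frac{1-a}2,\ \frac{K-\Gamma(t+1)}{C_t}\Big\}.$$
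The mixture then lies in $\mathfrak E_d(t,K,a)$ and has $p_0\ge a$.

Let $e=|e_{00}\rangle\in E$. Under $\rho_\beta$, a rare outcome has probability $(1-\beta)\delta/n_1\ge\delta/(2n_1)$. The block $\Pi_FX\Pi_H$ has $s^2n_1^2\ge sd/32$ entries. By (25) and (23),
$$\mathbb E_{\rho_\beta}\|\Pi_FX\Pi_H\|_{\rm F}^2\ge\frac\delta{2n_1}\cdot\frac{sd}{32}\cdot\frac{\delta^2n_1^2}{n_2}\ge\frac{\delta^3}{768}\,sd\,(d/s)^{2\gamma}. \tag{27}$$
Proposition 9 with $\lambda=\beta/s$ proves (8).

For $s=1$, let $h=|h_0\rangle$ and $u_\pm=(e\pm h)/\sqrt2$. These two pure states induce the same measure on rare outcomes, of total mass $\delta/(2n_1)$. The parallelogram identity gives
$$\|\Pi_FXu_+\|^2+\|\Pi_FXu_-\|^2\ge\|\Pi_FXh\|^2.$$
For one choice $u\in\{u_+,u_-\}$, the expectation $\mathbb E_{uu^*}\|\Pi_FXu\|^2$ is therefore at least half the right side of (27). This choice does not depend on $T$. Apply Proposition 9 with eigenspace $\mathbb Cu$ and $\lambda=1$. ∎

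## VII. Discussion

The general guarantee (5) of [1] does not extend to PLS, and Theorem 3 gives the exact worst case loss. Its conclusion for the periodic ensemble does extend. There, the inverse snapshot is a multiple of the observed projector plus a remainder small enough to absorb the logarithm in matrix Bernstein.

*Additional data can hurt PLS.* In the hard ensemble, discarding the non-Haar rounds and applying PLS to the rest attains the rank class minimax rate by [2, Thm. 2]. The polynomial loss comes from including the other rounds in the linear inversion. For $t\ge4$, OMD and MW-PLS use all rounds and remain minimax.

*Measurement assumptions.* Theorem 3 is a worst case statement over ensembles, with constants that we have not optimized. We do not claim that the hard ensemble has a shallow circuit, or that it is an approximate design in relative error. The exact PLS rate under either additional restriction is not determined here. Theorem 4 retains the block condition (4).
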